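\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ev}{\mathrm{ev}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}

\title{The Price of One Round in Locally Private Hypothesis Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

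\begin{abstract}
In locally private hypothesis selection each user holds one sample of an unknown distribution $p$ and sends one private
message. Given candidates $q_1,\dots,q_k$, we want a distribution $q$ with $\TV(p,q)\le C\min_i\TV(p,q_i)+\alpha$. The best
possible factors are $C=3$ for proper learners and $C=2$ for improper ones. Interactive protocols reach them with
$\tilde O(k)$ and $\mathrm{poly}(k)$ users. For non-interactive protocols the best known lower bound was $\Omega(k\log k)$. We
determine what these factors cost without interaction. Factor $2+\gamma$ takes $k^{\tilde\Theta(1/\gamma)}$ users, so no polynomial
number suffices for factor $2$. A proper learner needs $\tilde\Theta(k^2)$ users for every factor in $[3,7)$, and the threshold
$7$ is exact. For larger constant factors we show that the minimum distance method cannot be made nearly linear, because it
needs $k\cdot2^{(\log k)^{\Omega(1)}}$ test functions.
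\end{abstract}

\section{Introduction}\label{sec:intro}

Hypothesis selection asks us to compete with the best of $k$ known distributions. We have a list
$\Q=(q_1,\dots,q_k)$ of distributions on a domain $\X$, and the data come from an arbitrary distribution $p$. A learner has
\emph{factor} $C$ and \emph{accuracy} $\alpha$ if, for every $p$, its output $q$ satisfies
\begin{equation}\label{eq:hs}
  \TV(p,q)\;\le\;C\cdot\OPT+\alpha,\qquad \OPT=\min_{i\in[k]}\TV(p,q_i),
\end{equation}
with probability at least $1-\delta$. It is \emph{proper} if it always outputs a member of $\Q$. Under local differential
privacy the learner never sees a sample, only a randomized message from the user who holds it. Such protocols are easiest
to deploy when all users answer at once. We ask how many users this restriction costs.

\paragraph{Prior work.} Without privacy, the minimum distance estimate of Yatracos~\cite{Yat85} has factor $3$. Bousquet,
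Kane and Moran~\cite{BKM19} proved that $3$ is optimal for proper learners, and they gave an improper learner with factor $2$,
which is also optimal~\cite{CDSS14}. Factor $2$ is now known to take only $O(\log k/\alpha^2)$
samples~\cite{KST26,AACSSZ26}, following a nearly optimal bound in~\cite{BBEKM21}.

Gopi et al.~\cite{GKKNWZ20} began the study of the locally private problem. Every protocol needs $\Omega(k)$ users, and a
non-interactive one needs $\Omega(k\log k)$~\cite{Ull18,GKKNWZ20}. Here and below we sometimes suppress the dependence on the
accuracy and the privacy level. With interaction $O(k)$ users give a constant factor~\cite{PAA24}. The optimal factors are
within reach too, since statistical queries can be answered privately~\cite{KLNRS11}. The factor-$3$ estimate of Mahalanabis and
\v{S}tefankovi\v{c}~\cite{MS08} makes $O(k)$ adaptive queries, and a factor-$2$ learner of~\cite{BKM19} makes $O(k^2/\alpha)$.

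The non-interactive case has remained open. Nearly linear protocols are known when $\OPT$ is very small compared with
$\alpha$~\cite{GKKNWZ20}. In general, Yatracos's estimate gives factor $3$ with $\tilde O(k^2)$ users. Kamath, Pour, Regehr and
Woodruff~\cite{KPRW25} reduced this to $\tilde O(k^{3/2})$ at factor $13$. To our knowledge, nothing ruled out a
non-interactive protocol with $O(k\log k)$ users and factor $2$.

\paragraph{The model.} There are $n$ users, and user $t$ holds an independent sample $X_t\sim p$. A \emph{one-round
protocol} first draws public randomness and uses it to choose channels $\mathcal R_1,\dots,\mathcal R_n$. Each channel is
$\eps$-private: $\mathcal R_t(E\mid x)\le e^\eps\mathcal R_t(E\mid x')$ for all $x,x'$ and all events $E$. User $t$ sends a draw from
$\mathcal R_t(\cdot\mid X_t)$, and the output is any randomized function of the public randomness and the messages. The protocol may
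depend on $\Q$.

We take $k\ge2$, $\alpha,\eps\in(0,1]$ and $\delta\in(0,\frac13]$. All lower bounds hold for $\delta=\frac13$. The domain is finite, but
no bound depends on its size. The list $\Q$ may contain repetitions. We write $p(f)$ for the mean of $f$ under $p$, and a tilde
hides logarithmic factors. We count users and do not bound running time.

\subsection{Our results}\label{sec:results}

\begin{theorem*}[Informal]
For one-round protocols and small enough $\alpha$, the following hold in the worst case over $\Q$.
\begin{enumerate}
\item[(a)] For small $\gamma>0$, factor $2+\gamma$ takes $k^{\tilde\Theta(1/\gamma)}/(\alpha\eps)^2$ users. In particular, factor $2$ cannot
be achieved with $\mathrm{poly}(k,1/\alpha,1/\eps)$ users.
\item[(b)] For proper protocols every factor $C\in[3,7)$ takes $\tilde\Theta(k^2)/(\alpha\eps)^2$ users. At $C=7$ the cost drops
to $\tilde O(k^{3/2})/(\alpha\eps)^2$.
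\item[(c)] A family of test functions that detects a fixed fraction of every pairwise distance in $\Q$ can need
$k\cdot2^{(\log k)^{\Omega(1)}}$ members, however small the fraction is.
\end{enumerate}
\end{theorem*}

Part~(a) is Theorems~\ref{thm:upper} and~\ref{thm:lower}. Part~(b) is Lemma~\ref{lem:mde}, Theorem~\ref{thm:quad} and
Proposition~\ref{prop:seven}. Part~(c) is Theorem~\ref{thm:family}. So at the optimal proper factor, asking all Scheff\'e queries
is optimal up to a logarithm, and interaction saves a factor $\tilde\Theta(k)$. At the optimal improper factor, interaction saves more
than any polynomial. Large separations between interactive and non-interactive local protocols were known for other
tasks~\cite{KLNRS11,DF19,DF20}. For hypothesis selection the known separation was a factor $\log k$~\cite{PAA24}.

\paragraph{Comparison with~\cite{KPRW25}.} Kamath et al.\ pay for their subquadratic bound with a larger factor. Part~(b) shows
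that this is unavoidable, and it identifies the smallest factor at which a proper protocol can be subquadratic. Their
protocol finds a small family of test functions as in~(c), through a dominating set in what they call the Scheff\'e graph.
Part~(c) shows that no such family has size $k\cdot\mathrm{polylog}(k)$ in general, even if it may use functions other than Scheff\'e
tests.

\paragraph{What remains open.} Part~(c) concerns one method and is not a lower bound for all protocols. We do not decide
whether some other one-round protocol achieves a large constant factor with $\tilde O(k)$ users.

\subsection{Our techniques}\label{sec:techniques}

\paragraph{Tests of low degree.} Following~\cite{BKM19}, we look for a distribution that is nearly as close to each $q_i$ as
$p$ is. By duality we then need good test functions for every weighting of the candidates. The exact tests compare $q_i(x)$
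with a weighted quantile of the values $q_j(x)$~\cite{KST26,AACSSZ26}, and Kale, Shaeiri and Talwar~\cite{KST26} showed that the
rank of the quantile may be smoothed by a kernel. We use a shifted Jackson kernel. It makes each test a polynomial of degree
$O(1/\gamma)$ in pairwise comparisons, and it loses only a $\gamma$ fraction of the dual value. The monomials do not depend on the
weighting, so we can ask for all of them in advance.

\paragraph{Corruptions that remove low degrees.} In both lower bounds for protocols the candidates are built from independent
coordinates. We plant a small set of coordinates, and we corrupt a candidate so that the different targets on that set agree
in all low-degree statistics. The planted set is easy to find. But a one-round protocol must choose its channels before it finds
the set, and a channel can be informative about few sets at once. The work is to make the corruption cheap.

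\paragraph{A graph that looks like a tree.} For part~(c) we place candidates on the vertices of a graph of large degree, so that
no test function is useful for more than a constant number of edges. A Markov chain indexed by a tree has this property. We
imitate it on a finite graph whose vertices record low-degree moments of paths in an algebraic graph of large girth.

\paragraph{Organization.} Section~\ref{sec:framework} sets up the common tools. Sections~\ref{sec:upper} and~\ref{sec:lower}
treat factors near $2$, Section~\ref{sec:seven} treats the threshold $7$, and Section~\ref{sec:family} treats families of test
functions. Section~\ref{sec:summary} summarizes the bounds.

\section{The framework}\label{sec:framework}

We first record what a one-round protocol can estimate (\S\ref{sec:can}), and then what it cannot distinguish
(\S\ref{sec:cannot}). These facts are standard, and we prove them in the form we need. We also use Bernstein's growth
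bound~\cite[Chapter~4]{DL93}: if a polynomial $P$ of degree at most $d$ satisfies $|P|\le1$ on $[-1,1]$, then for every complex $z$,
\begin{equation}\label{eq:bernstein}
  |P(z)|\;\le\;\max_\pm\bigl|z\pm\sqrt{z^2-1}\bigr|^d\;\le\;(2|z|+1)^d .
\end{equation}

\subsection{Queries and separating families}\label{sec:can}

\begin{lemma}[Answering queries]\label{lem:rr}
Given $m$ functions $f:\X\to[-1,1]$ and $\tau\in(0,1]$, a one-round protocol with $O(m\log(m/\delta)/(\tau\eps)^2)$ users estimates
every $p(f)$ to within $\tau$, with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Give each function its own group of users. A user sends a random sign with mean $\tanh(\eps/2)f(X)$, which is
$\eps$-private. Rescale the group averages, and apply Hoeffding's inequality and a union bound.
\end{proof}

\begin{definition}[Separating family]\label{def:sep}
A family $\mathcal F$ of functions $\X\to[-1,1]$ is \emph{$\kappa$-separating} for $\Q$ if for all $i,j$ some $f\in\mathcal F$ has
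$|q_i(f)-q_j(f)|\ge\kappa\|q_i-q_j\|_1$.
\end{definition}

\begin{lemma}[Minimum distance estimate~\cite{Yat85,KPRW25}]\label{lem:mde}
A $\kappa$-separating family of size $m$ gives a proper one-round protocol with factor $1+2/\kappa$ and
$O(m\log(m/\delta)/(\kappa\alpha\eps)^2)$ users. In particular, factor $3$ needs at most $O(k^2\log(k/\delta)/(\alpha\eps)^2)$ users.
\end{lemma}

\begin{proof}
Obtain estimates $\hat p(f)$ with $\tau=\kappa\alpha$, and output the $q_j$ that minimizes $\max_f|q_j(f)-\hat p(f)|$. For every $i$ this
gives $\kappa\|q_j-q_i\|_1\le2(\|p-q_i\|_1+\tau)$, and \eqref{eq:hs} follows from the triangle inequality. The Scheff\'e tests
$\sgn(q_i-q_j)$ form a $1$-separating family.
\end{proof}

\subsection{Indistinguishable targets}\label{sec:cannot}

The next lemma is a form of the information bounds in~\cite{DJW18,ENU20}.

\begin{lemma}[One round sees few directions]\label{lem:info}
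Let $(p_\theta,p'_\theta)$ be a random pair of distributions. Suppose that $\Ex_\theta(p_\theta(f)-p'_\theta(f))^2\le\Delta$ for every
$f:\X\to[0,1]$. Then for every one-round protocol with $n$ users, the total variation distance between its output laws under
$p_\theta$ and $p'_\theta$ has mean at most $2\eps\sqrt{n\Delta}$.
\end{lemma}

\begin{proof}
Condition on the public randomness and fix a user. Let $\mathcal R(z\mid x)$ be the density of the message, and put
$\underline{\mathcal R}(z)=\min_x\mathcal R(z\mid x)$. Privacy gives $\mathcal R(z\mid x)=\underline{\mathcal R}(z)(1+(e^\eps-1)f_z(x))$ with $f_z$ taking values in $[0,1]$.
So the $\chi^2$ divergence between the two laws of the message, and hence their KL divergence, is at most
\[
  (e^\eps-1)^2\int\underline{\mathcal R}(z)\bigl(p_\theta(f_z)-p'_\theta(f_z)\bigr)^2dz .
\]
The mean of this over $\theta$ is at most $4\eps^2\Delta$. The messages are independent, so the KL divergences add. Finish with the
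inequalities of Pinsker and Jensen.
\end{proof}

\paragraph{From functions to distributions.} It is convenient to build hard instances from signed functions. Let $(\Omega,\mu)$ be a
finite probability space with full support. Norms and inner products of functions on $\Omega$ are taken under $\mu$. Fix $\beta>0$.
A function $\phi$ with $\beta\|\phi\|_\infty\le1$ defines a distribution on $\X=\Omega\times\{-1,1\}$ by
\[
  D_\phi(\omega,s)\;=\;\tfrac12\mu(\omega)\bigl(1+s\beta\phi(\omega)\bigr).
\]
For a distribution $q$ on $\X$ put $u_q(\omega)=(q(\omega,1)-q(\omega,-1))/(\beta\mu(\omega))$. For $f:\X\to[0,1]$ put
$\tilde f=f(\cdot,1)-f(\cdot,-1)$, so that $|\tilde f|\le1$. Directly from the definitions,
\begin{equation}\label{eq:embed}
\begin{gathered}
  \TV(D_\phi,D_\psi)=\tfrac\beta2\|\phi-\psi\|_1,\qquad \TV(q,D_\phi)\ge\tfrac\beta2\|u_q-\phi\|_1,\\
  D_\phi(f)-D_\psi(f)=\tfrac\beta2\langle\tilde f,\phi-\psi\rangle .
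\end{gathered}
\end{equation}

\section{Factor $2+\gamma$ from polynomial kernels}\label{sec:upper}

At each point $x$, order the indices by decreasing value of $q_i(x)$, with ties broken by index. Write $j\succ_xi$ if $j$
comes before $i$. Our protocol estimates the probabilities of the sets
\[
  A_{i,J}\;=\;\{x:\ j\succ_xi\ \text{for every entry $j$ of $J$}\},\qquad i\in[k],\ J\in[k]^d,
\]
for some $d=O(1/\gamma)$. Up to ties, these are intersections of $d$ Scheff\'e sets.

\paragraph{Intuition.} The estimates leave a set of plausible targets, and so they give a lower bound on each $\TV(p,q_i)$. We
want a distribution whose distances nearly meet all these bounds. If there were none, some weighting of the candidates would
certify it. We show that the tests needed to refute such a certificate are combinations of the $A_{i,J}$.

\subsection{The weighted problem}

Fix a probability vector $w$ on $[k]$. For $x\in\X$ and $y>0$ let $t(x,y)$ be the total weight of the $i$ with $q_i(x)>y$. Then
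$\sum_x\int_0^\infty t(x,y)\,dy=1$. For $\lambda\in[0,1]$ define a tent function and its total,
\[
  T_\lambda(t)=\min\{t,\lambda\}-\lambda t,\qquad \Psi(\lambda)=\sum_x\int_0^\infty T_\lambda\bigl(t(x,y)\bigr)\,dy .
\]
The distribution in the next lemma is the pointwise weighted quantile of~\cite[\S2.3]{KST26}, at the rank where it has mass $1$.

\begin{lemma}[The weighted quantile]\label{lem:quantile}
There are a distribution $u$ and $\lambda\in(0,1]$ with $\sum_iw_i\TV(u,q_i)=\Psi(\lambda)$.
\end{lemma}

\begin{proof}
Let $u^+_\lambda(x)$ and $u^-_\lambda(x)$ be the lengths of $\{y:t(x,y)\ge\lambda\}$ and $\{y:t(x,y)>\lambda\}$. The function $t$ takes finitely
many values. Let $\lambda$ be the largest positive one for which $u_\lambda^+$ has mass at least $1$. The smallest positive value
qualifies, because $t\le1$ and $t$ has total $1$. Then $u^-_\lambda$ has mass below $1$, so some distribution $u$ lies between $u_\lambda^-$
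and $u_\lambda^+$. Since $t$ is nonincreasing in $y$, we have $t\ge\lambda$ for $y<u(x)$ and $t\le\lambda$ for $y>u(x)$. Hence
\[
  \sum_iw_i\TV(u,q_i)=\sum_x\int_{u(x)}^\infty t\,dy=\sum_x\int_0^\infty\min\{t,\lambda\}\,dy-\lambda=\Psi(\lambda).\qedhere
\]
\end{proof}

\subsection{The kernel}

We replace $\lambda$ by a random variable with a polynomial density. The loss must be small relative to $T_\lambda$, even when $\lambda$ is
close to $0$ or $1$. For this reason we move the kernel slightly towards the middle.

\begin{lemma}[A polynomial kernel]\label{lem:kernel}
There is an absolute constant $c\ge4$ with the following property. For every integer $r\ge c$ and every $\lambda\in[0,1]$ there is a
random variable $\Lambda\in[0,1]$ whose density is a polynomial of degree below $4r$, such that
$\Ex T_\Lambda(t)\ge(1-c/r)T_\lambda(t)$ for all $t\in[0,1]$.
\end{lemma}

\begin{proof}
\emph{Reductions.} The function $\Ex T_\Lambda$ is concave and vanishes at $0$ and $1$, so it is enough to check the apex $t=\lambda$.
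Since $T_\lambda(t)=T_{1-\lambda}(1-t)$, we may take $\lambda\le\frac12$. If $\lambda<1/r$, the same check gives $T_{1/r}\ge(1-1/r)T_\lambda$. So we may
also take $\lambda\ge1/r$. Put $\lambda'=\lambda+1/r\le\frac34$, and write $\lambda'=\frac12(1-\cos\theta_0)$ with $\theta_0\in(0,\pi)$. Then
$\sigma=\sin\theta_0$ satisfies $\sigma^2=4\lambda'(1-\lambda')\in[1/r,8\lambda]$.

\emph{The density.} Let $Z$ have density $K(z)$ proportional to $(\sin(rz/2)/\sin(z/2))^8$ on $[-\pi,\pi]$. This is an even
trigonometric polynomial of degree $4(r-1)$. The ratio of sines is at most $\min\{r,\pi/|z|\}$ in absolute value, and it is at
least $2r/\pi$ for $|z|\le\pi/r$. So $\Ex|Z|^j=O(r^{-j})$ for $j\le5$. Let $\Theta$ have the law of $\theta_0+Z$ reweighted by
$|\sin(\theta_0+Z)|$, and put $\Lambda=\frac12(1-\cos\Theta)$. The density of $\Lambda$ at $\frac12(1-\cos\theta)$ is proportional to
$K(\theta-\theta_0)+K(\theta+\theta_0)$. This is even in $\theta$, so it is a polynomial in $\cos\theta$ of degree below $4r$.

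\emph{The loss.} For large $r$ the normalizer of the reweighting is at least $\Ex\sin(\theta_0+Z)=\sigma\,\Ex\cos Z\ge\sigma/2$. Between
$\theta_0$ and $\theta_0+Z$ the sine is at most $\sigma+|Z|$ in absolute value. Therefore
\[
  \Ex(\Lambda-\lambda')^2\;\le\;\frac2\sigma\,\Ex\bigl[Z^2(\sigma+|Z|)^3\bigr]\;=\;O(\sigma^2/r^2)\;=\;O(\lambda/r^2).
\]
It follows that $\Ex(\Lambda-\lambda)_+=O(1/r)$. Also $(\lambda-\Lambda)_+\le r(\lambda'-\Lambda)^2$, so $\Ex(\lambda-\Lambda)_+=O(\lambda/r)$. Now
\[
  T_\lambda(\lambda)-T_\Lambda(\lambda)=\lambda(\Lambda-\lambda)_++(1-\lambda)(\lambda-\Lambda)_+
\]
has mean $O(\lambda/r)$, and $T_\lambda(\lambda)\ge\lambda/2$.
\end{proof}

\subsection{The protocol}

Let $r=\lceil2c/\gamma\rceil$, $d=4r$ and $\tau=\alpha/(4d\cdot11^d)$. Estimate every $p(A_{i,J})$ to within $\tau$ by Lemma~\ref{lem:rr}.
Call a distribution \emph{plausible} if it matches all the estimates to within $\tau$. Let $z_i$ be the least distance
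$\TV(p',q_i)$ over plausible $p'$. Output a distribution $u$ that minimizes
\begin{equation}\label{eq:objective}
  \max_{i}\ \bigl[(1-\gamma/2)\,\TV(u,q_i)-z_i\bigr].
\end{equation}
If nothing is plausible, output $q_1$.

\begin{theorem}[Upper bound near factor $2$]\label{thm:upper}
For $\gamma\in(0,1]$ this protocol has factor $2+\gamma$ and accuracy $\alpha$, and it uses $k^{O(1/\gamma)}\log(1/\delta)/(\alpha\eps)^2$ users.
\end{theorem}

\begin{proof}
There are $k^{d+1}$ queries, so Lemma~\ref{lem:rr} gives the number of users. Assume that all estimates are accurate, so
that $p$ is plausible. Fix $w$, take $\lambda$ from Lemma~\ref{lem:quantile}, and take $\Lambda$ from Lemma~\ref{lem:kernel}.

\emph{The tests.} Put $P(t)=\Pr[\Lambda>t]$, a polynomial of degree at most $d$ on $[0,1]$. Let $t_i(x)=\sum_{j\succ_xi}w_j$ and
\[
  G_i(x)\;=\;\int_0^1P\bigl(t_i(x)+sw_i\bigr)\,ds\;\in\;[0,1].
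\]
If $S$ is an initial segment of the order at $x$ and has weight $t$, then $\sum_{i\in S}w_iG_i(x)=\int_0^tP=\Ex\min\{t,\Lambda\}$.
Apply this to $S=[k]$ and to each $S=\{i:q_i(x)>y\}$. We get
\begin{equation}\label{eq:value}
  \sum_iw_i\bigl(q_i(G_i)-p(G_i)\bigr)=\sum_x\int_0^\infty\Ex\min\{t(x,y),\Lambda\}\,dy-\Ex\Lambda=\Ex\Psi(\Lambda)\ge\Bigl(1-\frac\gamma2\Bigr)\Psi(\lambda).
\end{equation}

\emph{The queries determine the tests.} By \eqref{eq:bernstein}, rescaled to $[0,1]$, we have $|P(z)|\le11^d$ for $|z|\le2$. Cauchy's
estimate then gives $G_i=\sum_{m=0}^da_{i,m}t_i^m$ with $|a_{i,m}|\le11^d$. For $1\le m\le d$, expanding the power shows that
$t_i^m$ is a convex combination of indicators of sets $A_{i,J}$. So every plausible $p'$ has
$|p'(G_i)-p(G_i)|\le2\tau d\cdot11^d=\alpha/2$. Since $\TV(p',q_i)\ge q_i(G_i)-p'(G_i)$, we get $z_i\ge q_i(G_i)-p(G_i)-\alpha/2$.

\emph{Duality.} By \eqref{eq:value} and Lemma~\ref{lem:quantile}, for every $w$ some distribution $u$ satisfies
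$\sum_iw_i[(1-\gamma/2)\TV(u,q_i)-z_i]\le\alpha/2$. This expression is convex in $u$ and linear in $w$. By the minimax theorem the
minimum of \eqref{eq:objective} is at most $\alpha/2$. As $z_i\le\TV(p,q_i)$, the output satisfies
$\TV(u,q_i)\le(1+\gamma)\TV(p,q_i)+\alpha$ for all $i$. Apply the triangle inequality at the best $i$.
\end{proof}

\section{The exponent must grow like $1/\gamma$}\label{sec:lower}

\paragraph{Intuition.} Take $R$ candidates that are independent random signs $\sigma_1,\dots,\sigma_R$, with sum $S$. No function is
closer to them on average than their majority $\sgn S$, whose average distance is
\[
  m_0\;=\;1-\Ex|S|/R .
\]
Moving every $\sigma_i$ to the majority costs $m_0$ and makes the candidates identical. We make the same move with a reweighting
that favors the points where $|S|$ is large, since the move is cheaper there. The reweighting is invisible to polynomials of
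low degree. So the moved candidates still look identical to a one-round protocol, and the cost is now below $m_0$. Functions
without low-degree terms, planted on a random set of coordinates, were used in a similar way for statistical query lower bounds
in~\cite{DFTWW15}.

\subsection{An invisible reweighting}

Let $r$ be a large integer, and put
\[
  R=2\Bigl\lfloor\frac{r^2}{2\ln r}\Bigr\rfloor,\qquad \ell=\frac{r^2}R\in[\ln r,2\ln r],\qquad
  \eta=\frac1{1000\,\ell\sqrt R}=\Theta\Bigl(\frac1{r\sqrt{\log r}}\Bigr).
\]

\begin{lemma}[The reweighting]\label{lem:tilt}
For large $r$ there is a symmetric function $g$ on $\{-1,1\}^R$ that is orthogonal to all polynomials of degree at most $r$ and
satisfies $v:=\Ex\bigl[|1-g|\,(1-|S|/R)\bigr]\le m_0-\eta$.
\end{lemma}

\begin{proof}
Let $\vartheta=4r/R$. Then $R\vartheta^2=16\ell$, so $\cos^R\vartheta\le e^{-8\ell}$. Also $r\tan\vartheta\le5\ell$ for large $r$. We take $g$ close to $\cos(\vartheta S)$.

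\emph{Removing the low degrees.} Let $P$ have degree at most $r$ and satisfy $|P|\le1$ on the cube. Put
$\bar P(z)=\sum_A\hat P(A)z^{|A|}$. For $z\in[-1,1]$ this is the mean of $P$ under independent signs of mean $z$, so $|\bar P|\le1$ there.
By \eqref{eq:bernstein}, $|\bar P(\mathrm iy)|\le(y+\sqrt{1+y^2})^r\le e^{ry}$ for $y\ge0$. Hence
\[
  \bigl|\Ex[Pe^{\mathrm i\vartheta S}]\bigr|=\cos^R\vartheta\cdot|\bar P(\mathrm i\tan\vartheta)|\le e^{-3\ell}\le r^{-3}.
\]
By linear programming duality, some $g$ orthogonal to all polynomials of degree at most $r$ has $\|g-\cos(\vartheta S)\|_1\le r^{-3}$.
Averaging over permutations makes $g$ symmetric. Since $1-\cos(\vartheta S)\ge0$,
\[
  v\;\le\;m_0\bigl(1-\cos^R\vartheta\bigr)+\tfrac1R\Cov\bigl(|S|,\cos(\vartheta S)\bigr)+r^{-3}.
\]

\emph{The covariance.} The integer $S$ is even, so Fej\'er's integral gives
$|S|=\frac1\pi\int_{-\pi/2}^{\pi/2}(1-\cos(\theta S))\sin^{-2}\theta\,d\theta$. For each $\theta$,
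\[
  \Cov\bigl(\cos(\theta S),\cos(\vartheta S)\bigr)=\tfrac12\cos^R(\theta-\vartheta)+\tfrac12\cos^R(\theta+\vartheta)-(\cos\theta\cos\vartheta)^R .
\]
This is nonnegative because $x^R$ is convex. When $|\theta-\vartheta|\le R^{-1/2}$ it is at least $\frac14-e^{-8\ell}\ge\frac18$, and
$\sin^2\theta\le4\vartheta^2$. So $\frac1R\Cov(|S|,\cos(\vartheta S))\le-1/(256\pi\ell\sqrt R)$. The lemma follows, because $256\pi<1000$ and
$r^{-3}=o(\eta)$.
\end{proof}

\subsection{The hard instance}

We add two ingredients. First, we concentrate the corruption on a small hidden set, as in the factor-$2$ lower bound
of~\cite{CDSS14}, so that the triangle inequality is nearly tight. Second, we use several blocks, so that a learner gains
little by giving up on half of the targets.

Let $B=\lceil(8000\ell)^2\rceil$, $M=\lceil96/\eta\rceil$ and $K=\lfloor k^{1/B}\rfloor$, and assume $K\ge R$. Let $\mu$ be uniform on the
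triples $(b,\sigma,e)\in[B]\times\{-1,1\}^K\times\mathbb Z_M^K$. The candidates are the $D_{\phi_I}$, where
\[
  \phi_I(b,\sigma,e)=\sigma_{I_b}\qquad(I\in[K]^B).
\]
For a set $T\subseteq[K]$ of size $R$, let $S_T=\sum_{a\in T}\sigma_a$, and let $g_T$ be $g$ applied to the signs in $T$. For $i\in T$ and
$j\in\mathbb Z_M$ put
\[
  \psi_{T,i}=(1-g_T)(\sgn S_T-\sigma_i),\qquad \zeta_{T,j}=M\cdot\mathbf 1\Bigl[\sum_{a\in T}e_a=j\Bigr],
\]
with $\sgn0=0$. The targets are given by the functions
\[
  \phi_{T,I,j}\;=\;\sigma_{I_b}+\zeta_{T,j}\,\psi_{T,I_b}\qquad(I\in T^B,\ j\in\mathbb Z_M).
\]
The average of $|\sgn S_T-\sigma_i|$ over $i\in T$ is $1-|S_T|/R$. By symmetry $\|\psi_{T,i}\|_1=v$ for each $i$, and so
$\|\phi_{T,I,j}-\phi_I\|_1=v$.

\begin{lemma}[No output serves half of the targets]\label{lem:half}
Fix $T$ and any function $u$. Fewer than half of the pairs $(I,j)$ satisfy $\|u-\phi_{T,I,j}\|_1\le2v+\eta/2$.
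\end{lemma}

\begin{proof}
Suppose not, and draw $(I,j)$ uniformly from the pairs that satisfy the bound. Its density with respect to the uniform law is
at most $2$. Put $\bar d=\Ex\|u-\phi_I\|_1$.

\emph{Distance to the candidates.} Let $w^b$ be the law of $I_b$, and let $\bar w$ be uniform on $T$. The density of $I$ has variance
at most $1$, and its projections on mean-zero functions of the single coordinates are orthogonal. So
$\sum_bR\|w^b-\bar w\|_2^2\le1$, in the Euclidean norm. For every real $x$ we have $\sum_iw^b_i|x-\sigma_i|\ge1-|\sum_iw_i^b\sigma_i|$. Therefore
\[
  \bar d\;\ge\;m_0-\frac1B\sum_b\|w^b-\bar w\|_2\;\ge\;m_0-(RB)^{-1/2}\;\ge\;m_0-\eta/8 .
\]

\emph{Distance to the targets.} Let $E_j$ be the support of $\zeta_{T,j}$. The triangle inequality on $E_j$ gives
\[
  \|u-\phi_{T,I,j}\|_1\;\ge\;\|u-\phi_I\|_1+v-2\bigl\|(|u|+1)\mathbf 1_{E_j}\bigr\|_1 .
\]
The sets $E_j$ are disjoint and each $j$ has probability at most $2/M$. So the last norm has mean at most
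$\frac2M(\|u\|_1+1)\le\frac2M(\bar d+2)$. Hence the left side has mean at least
\[
  (1-4/M)\,\bar d+v-8/M\;\ge\;m_0+v-\eta/8-12/M\;\ge\;2v+3\eta/4,
\]
by Lemma~\ref{lem:tilt}. This contradicts the choice of $(I,j)$.
\end{proof}

\begin{theorem}[Lower bound near factor $2$]\label{thm:lower}
There are absolute constants $c_0,\gamma_0>0$ with the following property. For every $\gamma\in(0,\gamma_0]$ there is $c_\gamma>0$ such that,
for all $k\ge1/c_\gamma$ and $\alpha\le c_\gamma$, some list of $k$ candidates forces every one-round protocol with factor $2+\gamma$ and
accuracy $\alpha$ to use
\[
  n\;\ge\;\frac{c_\gamma}{(\alpha\eps)^2}\cdot k^{\,c_0/(\gamma\log^{5/2}(1/\gamma))}\quad\text{users}.
\]
\end{theorem}

\begin{proof}
Take the largest $r$ with $\eta\ge4\gamma$. Then $r=\Theta(1/(\gamma\sqrt{\log(1/\gamma)}))$ and $B=O(\log^2(1/\gamma))$. Put
$\bar\phi_T=(1-g_T)\sgn S_T$. All of our functions are bounded by a constant $H$ that depends only on $\gamma$. Let $\beta=8\alpha/\eta$, and
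take $\alpha$ small enough that $\beta H\le1$. Draw $(T,I,j)$ uniformly.

\emph{The protocol must distinguish.} Under the target $D_{\phi_{T,I,j}}$ we have $\OPT\le\beta v/2$, and $v\le1$. By \eqref{eq:hs} and
\eqref{eq:embed}, with probability at least $\frac23$ the output $q$ satisfies
\[
  \|u_q-\phi_{T,I,j}\|_1\;\le\;(2+\gamma)v+2\alpha/\beta\;\le\;2v+\eta/2 .
\]
Under $D_{\bar\phi_T}$ the output is independent of $(I,j)$ given $T$. So there the same event has average probability below $\frac12$, by
Lemma~\ref{lem:half}. The two output laws are thus at mean distance at least $\frac16$.

\emph{It cannot.} We have
\[
  \phi_{T,I,j}-\bar\phi_T\;=\;\sigma_{I_b}\,g_T+(\zeta_{T,j}-1)\,\psi_{T,I_b}.
\]
For each $b$, expand this in the characters of $(\{-1,1\}\times\mathbb Z_M)^K$. A character in the first term involves at least $r$
coordinates, all in $T$. A character in the second term involves exactly the coordinates in $T$. Let $\Pi_T$ project, for each $b$,
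onto the characters that involve at least $r$ coordinates and none outside $T$. A fixed character is kept with probability at
most $(R/K)^r$. So for $|\tilde f|\le1$,
\[
  \Ex\bigl\langle\tilde f,\phi_{T,I,j}-\bar\phi_T\bigr\rangle^2\;\le\;4H^2\,\Ex\|\Pi_T\tilde f\|_2^2\;\le\;4H^2(R/K)^r .
\]
Lemma~\ref{lem:info} applies with $\Delta=\beta^2H^2(R/K)^r$. It gives $n=\Omega_\gamma(K^r/(\alpha\eps)^2)$, and $K^r\ge2^{-r}k^{r/B}$.
\end{proof}

\begin{corollary}[Factor $2$ needs interaction]\label{cor:two}
For every $a>0$ there is a constant $\alpha>0$ such that one-round protocols with factor $2$ and accuracy $\alpha$ need
$\Omega_a(k^a)$ users.
\end{corollary}

\begin{proof}
A protocol with factor $2$ has factor $2+\gamma$ for every $\gamma>0$. Apply Theorem~\ref{thm:lower} with $\gamma$ small.
\end{proof}

\section{The threshold at factor $7$}\label{sec:seven}

\paragraph{Intuition.} We use two groups of candidates. A candidate in the first group is usually $0$ and has a rare positive
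spike. A candidate in the second is usually $1$ and has a rare negative spike. Their difference has three units of mass, one
in the bulk and one in each spike. One more unit, placed where both spikes occur, turns the difference into a product of two
independent mean-zero factors. We charge half of this unit to each side. Then $\OPT$ is $\frac12$, and the wrong group is at
distance $\frac72$.

\begin{theorem}[Quadratic lower bound]\label{thm:quad}
Let $1\le C<7$, and let $\alpha$ be small enough in terms of $C$. For every $k$, some list of $k$ candidates forces every proper one-round
protocol with factor $C$ and accuracy $\alpha$ to use $\Omega_C(k^2/(\alpha\eps)^2)$ users. If $C<4$, the same holds for improper protocols.
\end{theorem}

\begin{proof}
Let $K=\lfloor k/2\rfloor$. Under $\mu$, let $\xi_1,\dots,\xi_K,\zeta_1,\dots,\zeta_K$ be independent bits with a small mean $\rho$. The
candidates are given by the functions $\phi_a=\xi_a/\rho$ and $\psi_b=1-\zeta_b/\rho$. Put $s_{ab}=\xi_a\zeta_b/\rho^2$, which has $\|s_{ab}\|_1=1$.
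For each pair $(a,b)$ we use the two targets given by
\[
  \phi_{ab}=\phi_a-\tfrac12s_{ab},\qquad \psi_{ab}=\psi_b+\tfrac12s_{ab}.
\]
Both have $\OPT\le\beta/4$. So by \eqref{eq:embed}, a successful output $q$ has $u_q$ within $C/2+2\alpha/\beta$ of the target function. We
take $\beta=\alpha/\rho$, which makes this radius $C/2+2\rho$. For small $\alpha$ all the functions define distributions.

\emph{The protocol must distinguish.} Consider $\phi_{ab}-\psi_{b'}=\xi_a/\rho+\zeta_{b'}/\rho-1-\frac12s_{ab}$, for any $b'$. Each of the
three events
\[
  \{\xi_a=\zeta_b=\zeta_{b'}=0\},\qquad\{\xi_a=1,\ \zeta_b=\zeta_{b'}=0\},\qquad\{\xi_a=0,\ \zeta_{b'}=1\}
\]
contributes at least $(1-\rho)^3$ to its norm, and the event $\{\xi_a=\zeta_b=1\}$ contributes at least $\frac12-2\rho$. The four events
are disjoint, so $\|\phi_{ab}-\psi_{b'}\|_1\ge\frac72-11\rho$. By symmetry $\|\psi_{ab}-\phi_{a'}\|_1\ge\frac72-11\rho$ for every $a'$. Take
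$\rho=(7-C)/30$, so that these distances exceed $C/2+2\rho$. Then a successful proper output is in the first group under $\phi_{ab}$ and in
the second group under $\psi_{ab}$.

For improper protocols we use the identity
\begin{equation}\label{eq:product}
  \phi_{ab}-\psi_{ab}\;=\;-(1-\xi_a/\rho)(1-\zeta_b/\rho).
\end{equation}
It gives $\|\phi_{ab}-\psi_{ab}\|_1=4(1-\rho)^2$. If $C<4$ and $\rho=(4-C)/15$, this exceeds $C+4\rho$, and no output succeeds for both targets.
In either case the two output laws are at distance at least $\frac13$.

\emph{It cannot.} The $K^2$ functions \eqref{eq:product} are orthogonal, and their squared $L_2$ norms are at most $\rho^{-2}$. By Bessel's
inequality, Lemma~\ref{lem:info} applies to a uniform pair $(a,b)$ with $\Delta=\beta^2/(\rho K)^2$. So $n=\Omega_C(K^2/(\alpha\eps)^2)$.
\end{proof}

The bound fails at $C=7$. Kamath et al.~\cite{KPRW25} find their separating family by looking at triangles of candidates. We
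use cycles of length four, and a greedy rule like the one for spanners in~\cite{ADDJS93}.

\begin{proposition}[Factor $7$ is subquadratic]\label{prop:seven}
Every list of $k$ candidates has a $\frac13$-separating family of size $O(k^{3/2})$. So there is a proper one-round protocol with
factor $7$ and $O(k^{3/2}\log(k/\delta)/(\alpha\eps)^2)$ users.
\end{proposition}

\begin{proof}
For a pair $e=\{i,j\}$ with $i<j$ write $\Delta_e=q_i-q_j$. Scan the pairs in order of decreasing $\|\Delta_e\|_1$. Keep $e$, and add
$f_e=\sgn\Delta_e$ to the family, unless some function $f$ added earlier has $|\Delta_e(f)|\ge\frac13\|\Delta_e\|_1$. The resulting family is
$\frac13$-separating.

Suppose that kept pairs $e_1,\dots,e_4$ form a cycle, with $e_1$ kept first. With suitable signs the four differences sum to zero, so
\[
  \|\Delta_{e_1}\|_1=\Delta_{e_1}(f_{e_1})\le\sum_{m=2}^4|\Delta_{e_m}(f_{e_1})|<\frac13\sum_{m=2}^4\|\Delta_{e_m}\|_1\le\|\Delta_{e_1}\|_1,
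\]
which is absurd. So in the graph of kept pairs any two vertices have at most one common neighbor. Its degrees therefore satisfy
$\sum_i\binom{\deg i}2\le\binom k2$, and it has $O(k^{3/2})$ edges. Apply Lemma~\ref{lem:mde}.
\end{proof}

\section{Separating families cannot be nearly linear}\label{sec:family}

One might hope that a smaller constant $\kappa$ brings the family down to size $\tilde O(k)$. It does not.

\begin{theorem}[Large separating families]\label{thm:family}
For every $\kappa\in(0,1]$ there are $c_\kappa>0$ and arbitrarily large $k$ such that, for some list of $k$ candidates, every
$\kappa$-separating family has at least $k\cdot2^{(\log_2k)^{c_\kappa}}$ members.
\end{theorem}

\paragraph{Intuition.} We give each vertex of a graph a random label, so that along short paths the labels follow a random
walk. A candidate is a fixed function $\phi$ of its label, and $\phi$ is almost invariant under one step of the walk. The
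differences along edges are then close to martingale differences, so a bounded function correlates with few of them. For this
to hold on a finite graph, distant vertices must have almost independent labels. Our graph combines two known ideas. One is the
$\mathbb Z_2$-homology cover, used to embed graphs of large girth into $\ell_1$~\cite{AGS12,Ost12}. The other is to shrink a hypercube by
keeping only low-degree polynomials, as in the short code~\cite{BGHMRS15}.

\paragraph{Constants.} Let $L=\lceil4/\kappa\rceil$. Let $\Gamma$ be the additive group of $(L+2)\times(L+2)$ matrices over $\F_2$. Choose
integers $t,R\ge3$ with
\begin{equation}\label{eq:const}
  |\Gamma|^2\bigl(1/t+2^{3-R}\bigr)\;<\;\kappa^2/4 .
\end{equation}
Let $g\ge t^2(R+1)$ be odd, and let $s=g(R+1)$. All of these depend only on $\kappa$.

\subsection{Functionals of low rank}

Let $\Pol_j$ be the space of functions $\F_2^N\to\F_2$ of degree at most $j$. These can take arbitrary values on any $j+1$ points. The
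\emph{rank} of a linear functional $y$ on $\Pol_{2s}$ is the rank of the bilinear form $\langle P,P'\rangle=y(PP')$ on $\Pol_s$. The
evaluation $\ev_z(P)=P(z)$ has rank $1$. The next lemma is a Boolean version of the flat extension theorem~\cite{CF96,Lau05}.

\begin{lemma}[Low rank means few points]\label{lem:flat}
A functional of rank at most $R$ is a sum of at most $R$ evaluations.
\end{lemma}

\begin{proof}
\emph{Low degrees.} The rank of the form on $\Pol_j$ is nondecreasing in $j$ and at most $R$, and $s\ge3R+2$. So for some
$j\in\{R,R+2,\dots,3R\}$ the ranks on $\Pol_j$ and $\Pol_{j+2}$ agree. Let $V$ be the quotient of $\Pol_{j+2}$ by the radical of the form
on $\Pol_{j+2}$. Then $\dim V\le R$, and $\Pol_j$ maps onto $V$. If $P\in\Pol_{j+1}$ has class $[P]=0$, then
$\langle z_iP,P'\rangle=\langle P,z_iP'\rangle=0$ for all $P'\in\Pol_j$, so $[z_iP]=0$. Hence $X_i[P]=[z_iP]$, for $P\in\Pol_{j+1}$, defines an
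operator on $V$.

The $X_i$ are commuting self-adjoint idempotents. So $V$ is the orthogonal sum of their joint eigenspaces $V_z$, with $z\in\F_2^N$, and at
most $R$ of these are nonzero. Write $[1]=\sum_zv_z$ with $v_z\in V_z$. For $P,P'\in\Pol_j$ we get $y(PP')=\sum_zP(z)P'(z)\langle v_z,v_z\rangle$. So $y$
agrees on $\Pol_{2j}$ with a sum $y'$ of at most $R$ evaluations.

\emph{High degrees.} Suppose that $y+y'\ne0$, and let $\prod_{i\in S}z_i$ be a monomial of least degree on which it is nonzero. Then
$2R<|S|\le2s$. For subsets $A,A'\subseteq S$ of size $\lfloor|S|/2\rfloor$, the form of $y+y'$ pairs the monomials of $A$ and $S\setminus A'$ to
$1$ exactly when $A=A'$. So $y+y'$ has rank at least $\binom{|S|}{\lfloor|S|/2\rfloor}>2R$. But its rank is at most $2R$.
\end{proof}

\subsection{The graph}

We start from the graph $D(g,d)$ of Lazebnik and Ustimenko~\cite{LU95}, with $d=2^m$. It is bipartite and $d$-regular, and
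its girth is at least $g+5$. Both sides are copies of $\F_d^g$. A vertex $a$ on the left is adjacent to $b$ on the right when, for each
$i\ge2$, the difference $b_i-a_i$ equals a prescribed product of an earlier coordinate of $b$ and an earlier coordinate of $a$.

An edge is determined by $(a,b_1)$, so we identify the edge set with $\F_2^N$, where $N=(g+1)m$. We identify the vertex set with
$\F_2^{1+gm}$, using one bit for the side. By the defining equations, both endpoints of an edge $z$ are polynomial maps of $z$ of
degree at most $g$ over $\F_2$.

Now consider the pairs $(x,y)$, where $x$ is a vertex of $D(g,d)$ and $y$ is a functional on $\Pol_{2s}$. For every edge $z$ with endpoints
$x$ and $x'$, join $(x,y)$ to $(x',y+\ev_z)$. Let $G$ be a connected component of this graph, and let $k$ be its number of vertices.
The graph $G$ covers $D(g,d)$, so it is $d$-regular and has girth above $g$.

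\begin{lemma}[Distant vertices have large rank]\label{lem:far}
If $(x,y)$ and $(x',y')$ are at distance more than $R$ in $G$, then $y+y'$ has rank more than $R$.
\end{lemma}

\begin{proof}
Otherwise $y+y'=\sum_{z\in Z}\ev_z$ with $|Z|\le R$, by Lemma~\ref{lem:flat}. For a function $P$ of degree at most $2R+2$ on the
vertices of $D(g,d)$, let $\partial P(z)$ be the sum of its values at the endpoints of $z$. Then $\partial P\in\Pol_{2s}$. Summing along a walk
from $(x,y)$ to $(x',y')$ gives $\sum_{z\in Z}\partial P(z)=P(x)+P(x')$. At most $2R+2$ vertices appear in this identity, and $P$ is arbitrary on
them. So the set of vertices of odd degree in $Z$ is $\{x\}\triangle\{x'\}$. As $Z$ contains no cycle, it is a path from $x$ to $x'$, possibly
empty. It lifts to a path from $(x,y)$ to $(x',y')$ of length at most $R$.
\end{proof}

\subsection{The candidates}

A \emph{step} is a random matrix $uw^{\top}\in\Gamma$, where $u$ and $w$ are independent uniform vectors. Let $A$ be the operator that
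averages a function on $\Gamma$ over one added step. Let $\rho_i$ be the density, with respect to the uniform law, of a sum of $i$
independent steps. Put $\phi=\frac1L\sum_{i=0}^{L-1}\rho_i$. Since $A\rho_i=\rho_{i+1}$, we have $\|A\phi-\phi\|_1\le2/L\le\kappa/2$.

The domain $\X$ consists of the triples $(U,W,Y)$, where $U$ and $W$ are vectors of $L+2$ polynomials from $\Pol_s$ and $Y\in\Gamma$. Let
$\mu$ be uniform on $\X$. A vertex $a=(x,y)$ of $G$ has the \emph{label} $Y_a=Y+y(UW^\top)$, with $y$ applied to each entry. Its candidate
$q_a$ has density $\phi(Y_a)$ with respect to $\mu$. Under $\mu$ each label is uniform and independent of $(U,W)$. Along an edge that lies
over $z$, the label changes by the step $U(z)W(z)^\top$.

\begin{lemma}[A test serves few edges]\label{lem:few}
Every edge $\{a,b\}$ of $G$ has $\|q_a-q_b\|_1\ge1$. For each $f:\X\to[-1,1]$, fewer than $t$ edges have $|q_a(f)-q_b(f)|\ge\kappa$.
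\end{lemma}

\begin{proof}
\emph{Edges are long.} Under $q_a$ the matrix $Y_a$ has rank below $L$, and the step to $Y_b$ is independent of it. The step raises
the rank unless $u$ is in the column space or $w$ is in the row space of $Y_a$. So $Y_b$ has larger rank than $Y_a$ with probability at
least $\frac34$. By symmetry this has probability at most $\frac14$ under $q_b$.

\emph{Orienting the edges.} Suppose that a set $F$ of $t$ edges violates the second claim. Whenever two edges of $F$ are within
distance $R$, add a shortest path between them. The resulting subgraph has at most $g$ edges, so it is a forest. Root each tree and
direct its edges away from the root. For an edge $e$ from $a$ to $b$ put $h_e=\phi(Y_b)-A\phi(Y_a)$. Then $|h_e|\le|\Gamma|$. Also $h_e$ is
within $\kappa/2$ of $\phi(Y_b)-\phi(Y_a)$ in $L_1(\mu)$, so $|\Ex_\mu[fh_e]|\ge\kappa/2$ for $e\in F$.

\emph{Edges in the same tree.} By the girth of $D(g,d)$, the edges of one tree lie over distinct points $z$. There are at most $s$ of them,
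so under $\mu$ their steps are independent, and they are independent of the root's label. So the $h_e$ are martingale differences in
breadth-first order, and they are orthogonal.

\emph{Edges in different trees.} Let $e,e'\in F$ lie over $z,z'$ and have tails $a=(x,y)$ and $a'=(x',y')$. By Lemma~\ref{lem:far},
$y+y'$ has rank more than $R$. Condition on the values of $U$ and $W$ at $z$ and $z'$. Then $h_e$ is a function of $Y_a$ and $h_{e'}$ is a
function of $Y_{a'}$, and both functions have mean zero on $\Gamma$.

The label $Y_a$ is uniform and independent of $Y_a+Y_{a'}=(y+y')(UW^\top)$. Take a nontrivial character of $\Gamma$ and an entry $(i,j)$ on which
it depends, and fix all the polynomials except $U_i$ and $W_j$. On $Y_a+Y_{a'}$ the character equals $(-1)^{(y+y')(U_iW_j)}$ up to affine
terms in the exponent. Both $U_i$ and $W_j$ are uniform on affine subspaces of codimension at most $2$, where the form still has rank at least
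$R-3$. So the character has mean at most $2^{3-R}$ in absolute value. By Parseval's identity and Cauchy--Schwarz,
$|\Ex_\mu[h_eh_{e'}]|\le|\Gamma|^22^{3-R}$.

\emph{Conclusion.} With suitable signs,
\[
  \frac{\kappa^2}4\;\le\;\Ex_\mu\Bigl(\frac1t\sum_{e\in F}\pm h_e\Bigr)^2\;\le\;|\Gamma|^2\bigl(1/t+2^{3-R}\bigr),
\]
which contradicts \eqref{eq:const}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
The graph $G$ has $kd/2$ edges. By Lemma~\ref{lem:few}, a $\kappa$-separating family has at least $k\,2^m/(2t)$ members. Also $k\ge2^m$, and
$\log_2k\le1+gm+(N+1)^{2s}\le m^{3s}$ for large $m$. Take $c_\kappa=1/(4s)$ and let $m$ grow.
\end{proof}

\section{Sample complexity}\label{sec:summary}

Table~\ref{tab:cost} lists what is now known about one-round protocols.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}lllll@{}}
\toprule
Factor & Output & Lower bound & Upper bound & Where \\
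\midrule
$2+\gamma$ & any & $k^{\Omega(1/(\gamma\log^{5/2}(1/\gamma)))}$ & $k^{O(1/\gamma)}$ & Theorems~\ref{thm:lower} and~\ref{thm:upper} \\
$3\le C<4$ & any & $\Omega(k^2)$ & $O(k^2\log k)$ & Theorem~\ref{thm:quad}, Lemma~\ref{lem:mde} \\
$3\le C<7$ & proper & $\Omega(k^2)$ & $O(k^2\log k)$ & Theorem~\ref{thm:quad}, Lemma~\ref{lem:mde} \\
$C\ge7$ & proper & $\Omega(k\log k)$ & $O(k^{3/2}\log k)$ & \cite{Ull18,GKKNWZ20}, Proposition~\ref{prop:seven} \\
\bottomrule
\end{tabular}
\caption{The number of users in units of $(\alpha\eps)^{-2}$, for a fixed factor, $\delta=\frac13$ and small $\alpha$.}
\label{tab:cost}
\end{table}

In the first row the exponents match up to logarithmic factors in $1/\gamma$, while an interactive protocol has a fixed exponent even at
$\gamma=0$~\cite{BKM19}. In the next two rows the bounds match up to $\log k$, while $O(k\log k)$ users suffice with
interaction~\cite{MS08}. The last row has a gap. By Theorem~\ref{thm:family}, Lemma~\ref{lem:mde} cannot bring its upper bound down to
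$k\cdot\mathrm{polylog}(k)$ at any constant factor.

\end{document}
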